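\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ud}{u^{\dagger}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\mathsf{e}}
\newcommand{\fp}{\mathfrak{p}}

\title{A Sharp Threshold for Ergodicity of Optimal Particle Filters\\
Uniformly in the Ensemble Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

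\begin{document}
\maketitle

\begin{abstract}
The optimal particle filter and its Gaussianized variant forget their initial
ensemble exponentially fast when the dynamics are given by a bounded map, the
observations are linear and the noise is Gaussian. The known rate, due to Kelly
and Stuart, is exponentially small in the number $N$ of particles. We extend
this result to unbounded, possibly unstable, dynamics and determine how the
rate depends on $N$ in the worst case. The answer is governed by the
large-scale Lipschitz constant $\alpha<1$ of the 3DVAR update, measured in the
norm of the proposal covariance; bounded dynamics have $\alpha=0$. If
$\alpha<1/2$, both filters forget at a rate independent of $N$, and in
$O(\log N)$ steps. If $\alpha\ge1/2$, the rate is at least $N^{-\chi-o(1)}$,
where $\chi=(2\alpha-1)/(1-\alpha)^2$ for the Gaussianized filter and $\chi$ is
half as large for the standard one. Planar examples show that the threshold
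$1/2$ and both exponents are sharp, even though the true filter is
exponentially stable for every $\alpha<1$.
\end{abstract}

\section{Introduction}

\subsection{Background and Literature Review}

A particle filter estimates the state of a partially observed dynamical system
by moving, weighting and resampling an ensemble of $N$ points. Once the data
are fixed, the ensemble is an inhomogeneous Markov chain. Its initial state is
usually a guess, so it matters how long the chain remembers that guess, and
whether a larger ensemble remembers it for longer.

Kelly and Stuart \cite{KS} studied this question for the optimal particle
filter (OPF) \cite{DGA} and for the Gaussianized optimal particle filter
(GOPF), which is the fully adapted filter of \cite{PS}. Their signal is a
bounded map of $\bbR^d$ perturbed by Gaussian noise, and it is observed
linearly with Gaussian error. They proved that the laws of two differently
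initialized ensembles merge exponentially fast in total variation, for almost
every data sequence. The proof minorizes the transition of the whole ensemble,
with a constant that is at most $2^{-dN/2}$, and so the rate is exponentially
small in $N$. A bound of the same type appears in \cite{TD}.

The closest later result is that of Karjalainen, Lee, Singh and Vihola
\cite{KLSV}. They assume strong mixing, that is, transition densities and
weights bounded above and away from zero, and bound the distance after $k$
steps by $(1-\eps)^{\lfloor k/(c\log N)\rfloor}$. This gives a forgetting time
of order $\log N$, which they show to be optimal, and an exponential rate of
order $1/\log N$. Strong mixing fails for the Gaussian models of \cite{KS}.

Work on non-compact spaces has mostly concerned a different quantity, the error
between the particle approximation and the true filter. Time averages are
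treated in \cite{vH}, asymptotic variances in \cite{W,DMO}, and high-probability
bounds along trajectories in \cite{DG}. For time-homogeneous models,
time-uniform errors of order $N^{-1/2}$ are obtained in \cite{DGJ}, under
Lyapunov conditions which include a monotonicity relation between the weight
and the Lyapunov function. These results do not give a rate of forgetting for
the law of the ensemble at fixed $N$.

\subsection{Our Contributions}

We replace boundedness of the dynamics by the requirement that, at large
distances, the 3DVAR update contracts by a factor $\alpha<1$ and the predicted
observation is Lipschitz. This is close to the hypothesis under which accuracy
is proved in \cite{KS}. It covers every bounded map, with $\alpha=0$, and it
allows signals that grow exponentially. Our assumption on the data is the same
as in \cite{KS}.

Theorem \ref{t:main} shows that for $\alpha<1/2$ the rate of forgetting is
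bounded below independently of $N$, and that the forgetting time is
$O(\log N)$. In particular, the ergodicity theorems of \cite{KS} hold with a
single rate for all ensemble sizes, under no extra hypothesis. For
$1/2\le\alpha<1$ the rate is at least $N^{-\chi-o(1)}$, where
\begin{equation}\label{e:chi}
\chi=\frac{2\alpha-1}{\iota\,(1-\alpha)^2},\qquad
\iota=2\ \text{ for the OPF},\qquad \iota=1\ \text{ for the GOPF}.
\end{equation}
Theorem \ref{t:sharp} shows that neither exponent can be lowered, for any
$\alpha>1/2$. The slowdown is caused by the finite ensemble, since the true
filter is exponentially stable throughout (Proposition \ref{p:stab}).

The threshold has a simple explanation. Suppose that selection holds the
ensemble at a large distance $r$ from the signal. The proposal pulls each
particle in to distance $\alpha r$. Returning to distance $r$ then takes a
noise of size $(1-\alpha)r$, whereas reaching the signal takes one of size
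$\alpha r$. If $\alpha<1/2$, any ensemble large enough to stay away is also
large enough to find the signal. If $\alpha>1/2$, it can be trapped.

Several of our tools are borrowed. Comparison with 3DVAR is used for accuracy
in \cite{SS,KS}. Stability of the true filter is proved by the two-copy method
of \cite{KV,DFMP}, with upper and lower Lyapunov functions in the spirit of
\cite{W,BCGM}. Maximal coupling of ancestors is from \cite{CS}, and coupling
ensembles through a transport problem is proposed in \cite{STJ}. Distances
weighted by Lyapunov functions are used as in \cite{HM,HMS}. What we add are
the estimates which turn the preceding explanation into a proof (Lemmas
\ref{l:noise}--\ref{l:drift} and \ref{l:seed}), the transfer of contraction from
the true filter to the coupled ensembles (Lemma \ref{l:fine}), and the
examples.

\subsection{Structure of Article and Notation}

Section \ref{s:bayes} contains the assumptions and treats the true filter.
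Section \ref{s:pf} defines the particle filters and develops drift and coupling
estimates for them. The main theorem is stated and proved in Section
\ref{s:erg}, and its sharpness in Section \ref{s:sharp}.

We write $|x|_A=|A^{-1/2}x|$, $\log_+=\max(\log,0)$ and
$\dtv(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The standard Gaussian density is
$\varphi$. The symbols $\bbP^\dagger,\bbE^\dagger$ refer to the data, and
$\bbP,\bbE$ to the algorithm with the data held fixed. Constants $c\ge1$ and
$\theta\in[1/2,1)$ may increase from line to line. They depend only on $d$, on
$\alpha,b,L$ in \eqref{e:ass}, and on the law of $\rho_0^\dagger$ in
\eqref{e:a}. They never depend on $N$, on time or on the realized data.

\section{Bayesian Data Assimilation}\label{s:bayes}

\subsection{Set-Up}

The filters are built on the model
\[
u_k\mid u_{k-1}\sim N(\psi(u_{k-1}),\Sigma),\qquad
y_k\mid u_k\sim N(Hu_k,\Gamma),
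\]
where $\psi:\bbR^d\to\bbR^d$ is Borel, $H$ is a matrix, and $\Sigma,\Gamma$ are
positive definite. Set
\[
S=H\Sigma H^*+\Gamma,\qquad K=\Sigma H^*S^{-1},\qquad C=(I-KH)\Sigma .
\]
Given $u_{k-1}=u$, the law of $y_k$ is $N(H\psi(u),S)$. Given also $y_k$, the
law of $u_k$ is $N((I-KH)\psi(u)+Ky_k,C)$.

\begin{ass}\label{a:model}
There are $\alpha\in[0,1)$ and $b,L\ge0$ such that, for all $u,v$,
\begin{equation}\label{e:ass}
\begin{aligned}
|(I-KH)(\psi(u)-\psi(v))|_C&\le\alpha|u-v|_C+b,\\
|H(\psi(u)-\psi(v))|_S&\le L|u-v|_C+b .
\end{aligned}
\end{equation}
\end{ass}

\begin{ass}\label{a:data}
The data are generated from a fixed point $\ud_0$ by
$\ud_k=\psi(\ud_{k-1})+\xi_k^\dagger$ and $y_k=H\ud_k+\eta_k^\dagger$. Here
$\xi_k^\dagger\sim N(0,\Sigma_*)$ and $\eta_k^\dagger\sim N(0,\Gamma_*)$ are
all independent, and $\Sigma_*,\Gamma_*$ are arbitrary positive semi-definite
matrices.
\end{ass}

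\begin{rmk}
A bounded $\psi$ satisfies \eqref{e:ass} with $\alpha=L=0$. If $H=I$,
$\Sigma=\sigma^2I$ and $\Gamma=\gamma^2I$, then a globally Lipschitz $\psi$
satisfies it with $b=0$ and
$\alpha={\rm Lip}(\psi)\gamma^2/(\sigma^2+\gamma^2)$. This is below $1/2$ once
the observations are accurate enough.
\end{rmk}

\subsection{Coordinates Centred on 3DVAR}

Let $\bar u_0=\ud_0$ and $\bar u_k=(I-KH)\psi(\bar u_{k-1})+Ky_k$. At time $k$
we use the coordinate $x=C^{-1/2}(u-\bar u_k)$, which does not affect total
variation distances. For $u=\bar u_{k-1}+C^{1/2}x$ put
\[
F_k(x)=C^{-1/2}(I-KH)\bigl(\psi(u)-\psi(\bar u_{k-1})\bigr),\qquad
g_k(x)=\exp\bigl(-\tfrac12|y_k-H\psi(u)|_S^2\bigr).
\]
Define the kernels $M_k(x,\cdot)=N(F_k(x),I)$ and
$Q_k(x,\cdot)=g_k(x)M_k(x,\cdot)$. One step of the true filter is
$\Phi_k\mu=\mu Q_k/\mu(g_k)$. We write $Q_{j,k}=Q_{j+1}\cdots Q_k$ and
$\Phi_{j,k}=\Phi_k\circ\dots\circ\Phi_{j+1}$.

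Extend the data noises to two-sided i.i.d.\ sequences and set
\begin{equation}\label{e:a}
\rho_j^\dagger=1+|(I-KH)\xi_j^\dagger-K\eta_j^\dagger|_C^2
+|H\xi_j^\dagger+\eta_j^\dagger|_S^2,\qquad
a_k=\sum_{j\in\mathbb Z}\frac{\rho_j^\dagger}{(1+|k-j|)^2}.
\end{equation}
The sequence $(a_k)$ is stationary, is ergodic under every power of the shift,
and has moments of all orders. Put $\bar a=\bbE^\dagger a_0$. From the
definition,
\begin{equation}\label{e:slow}
a_k\ge1,\qquad a_j\le(1+|j-k|)^2a_k,\qquad
\text{and hence}\quad\sum_j\theta^{|j-k|}a_j\le ca_k .
\end{equation}
We have
\[
\ud_k-\bar u_k=(I-KH)\bigl(\psi(\ud_{k-1})-\psi(\bar u_{k-1})\bigr)
+(I-KH)\xi_k^\dagger-K\eta_k^\dagger ,
\]
so $|\ud_k-\bar u_k|_C\le\sum_{j=1}^k\alpha^{k-j}(b+(\rho_j^\dagger)^{1/2})$.
The second line of \eqref{e:ass} and the Cauchy--Schwarz inequality now give
$|y_k-H\psi(\bar u_{k-1})|_S^2\le ca_k$. Therefore
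\begin{equation}\label{e:basic}
|F_k(x)|\le\alpha|x|+b,\qquad e^{-ca_k-L^2|x|^2}\le g_k(x)\le1 .
\end{equation}
Until Section \ref{s:sharp} we use nothing else about $F_k$ and $g_k$. Every
statement may therefore be shifted in time.

\subsection{Stability of the Filtering Distribution}

Let $\delta=(1-\alpha^2)/4$, $\Lambda=L^2+2$ and
\[
w(x)=e^{\delta|x|^2},\qquad \uw(x)=e^{-\Lambda|x|^2},\qquad
V(\mu)=\log\frac{\mu(w)}{\mu(\uw)},\qquad \|\sigma\|_w=|\sigma|(w).
\]
For a probability measure $\mu$ we have $\mu(w)\le e^{V(\mu)}$,
$\mu(\uw)\ge e^{-V(\mu)}$ and $\mu(g_k)\ge e^{-ca_k-V(\mu)}$. Let
$\pi=N(0,\frac12I)$. There are $\eta_0>0$ and $\theta_0\in(0,1)$ such that
\begin{equation}\label{e:two}
M_k(w^{1+\eta_0})\le c\,w^{\theta_0},\qquad
Q_k(x,\cdot)\ge e^{-ca_k}\,\uw(x)\,\pi .
\end{equation}
The first bound follows from
$M_ke^{t|\cdot|^2}=(1-2t)^{-d/2}\exp(t|F_k|^2/(1-2t))$ and
$\alpha^2<1-2\delta$. The second follows from \eqref{e:basic} and
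$\frac12|v-F_k(x)|^2\le|v|^2+|F_k(x)|^2$.

\begin{lemma}\label{l:V}
$V(\Phi_k\mu)\le\theta V(\mu)+ca_k$. Consequently
$V(\Phi_{0,k}\mu)\le V(\mu)+ca_k$.
\end{lemma}

\begin{proof}
For $\theta=(\theta_0\delta+\Lambda)/(\delta+\Lambda)$ we have
$w^{\theta_0}=w^\theta\uw^{1-\theta}$. By \eqref{e:two} and H\"older's
inequality, $\mu Q_kw\le c\mu(w)^\theta\mu(\uw)^{1-\theta}$ and
$\mu Q_k\uw\ge e^{-ca_k}\mu(\uw)$. Divide, then iterate using \eqref{e:slow}.
\end{proof}

\begin{prop}\label{p:stab}
There is $\beta_0>0$ such that, if $m\ge8$ and $a_1+\dots+a_m\le3\bar am$, then
for all probability measures $\mu,\nu$ that integrate $w$,
\[
\|\Phi_{0,m}\mu-\Phi_{0,m}\nu\|_w\le
e^{c(V(\mu)+V(\nu)+a_1+a_m)-\beta_0m}\,\|\mu-\nu\|_w .
\]
\end{prop}

\begin{proof}
\emph{Step A: normalizing constants.} Put $h_j=Q_{j,m}w$ and
$\kappa_j=\sup(h_j/w)/\pi(h_j)$, so that $\kappa_m\le1$. The density of
$M_j(x,dv)$ with respect to $\pi$ is at most $e^{|v|^2}$. Define $\eta$ by
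$\eta/(1-\eta)=\delta\eta_0$. H\"older's inequality and \eqref{e:two} give
\[
e^{-ca_j}\pi(h_j)\,\uw\le h_{j-1}\le M_jh_j
\le\pi(h_j)^\eta\bigl(M_j(h_jw^{\eta_0})\bigr)^{1-\eta}
\le c\,\pi(h_j)\kappa_j^{1-\eta}\,w .
\]
Thus $\kappa_{j-1}\le e^{ca_j}\kappa_j^{1-\eta}$, and $\kappa_1\le e^{ca_1}$ by
\eqref{e:slow}. The case $j=1$ of the display then yields
$h_0\le e^{ca_1+V(\mu)}\mu(h_0)w$. Since
$\mu(h_0)=(\mu Q_{0,m}1)\,\Phi_{0,m}\mu(w)$, Lemma \ref{l:V} gives the first of
the bounds
\begin{equation}\label{e:norm}
\frac{Q_{0,m}w}{\mu Q_{0,m}1}\le e^{c(V(\mu)+a_1+a_m)}w,\qquad
\mu Q_{0,m}1\ge e^{-c_0m-V(\mu)} .
\end{equation}
The second, for a constant $c_0$, follows by iterating
$Q_k\uw\ge e^{-ca_k}\uw$.

\emph{Step B: two copies.} Let $|f|\le w$, $\bar f(v,v')=f(v)-f(v')$ and
$\bar Q_k=Q_k\otimes Q_k$. These kernels preserve antisymmetry, so
\begin{equation}\label{e:pair}
\Phi_{0,m}\mu(f)-\Phi_{0,m}\nu(f)
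=\frac{((\mu-\nu)\otimes\nu)\bar Q_{0,m}\bar f}{(\mu Q_{0,m}1)(\nu Q_{0,m}1)} .
\end{equation}
Let $B$ be the centred ball of radius $r$. There is $\epsilon=\epsilon(r)>0$
with $\epsilon\le\varphi(v-F_k(x))\le1$ for $x,v\in B$. From the density of
$\bar Q_k$ subtract $\epsilon^2g_k(x)g_k(x')\one\{x,x',v,v'\in B\}$. This does
not change the action on antisymmetric functions. The new density is
nonnegative, and on $B^4$ it is at most $1-\epsilon^2$ times the old one.

Expand $\bar Q_{0,m}\bar f$ as a path integral of the new kernels, and use
$|\bar f|\le2w\otimes w$. A path that is outside $B^2$ at no more than $m/4$
times makes at least $m/2$ transitions within $B^2$. Any other path is outside
$B^2$ at $m/8$ or more of the times $0,\dots,m-1$. By \eqref{e:two},
$\bar Q_k(w\otimes w)\le c\,w\otimes w$, with an additional factor
$e^{-(1-\theta_0)\delta r^2}$ outside $B^2$. Hence
\[
|\bar Q_{0,m}\bar f|\le2(1-\epsilon^2)^{m/2}\,Q_{0,m}w\otimes Q_{0,m}w
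+2c^me^{-(1-\theta_0)\delta r^2m/8}\,w\otimes w .
\]
Choose $r$ so that the last coefficient is at most $e^{-(2c_0+1)m}$. Inserting
this bound and \eqref{e:norm} in \eqref{e:pair} proves the claim.
\end{proof}

\section{Particle Filters With Resampling}\label{s:pf}

\subsection{The Two Optimal Filters}

Let $x_1,\dots,x_N$ be the ensemble at time $k-1$, and put
$p_n=g_k(x_n)/\sum_jg_k(x_j)$. Draw ancestors $A_k^1,\dots,A_k^N$
independently from $p$. Independently of them, draw i.i.d.\ standard Gaussian
vectors $\zeta_k^1,\dots,\zeta_k^N$. Particle $i$ at time $k$ is
\[
F_k(x_{A_k^i})+\zeta_k^{A_k^i}\quad\text{(OPF)},\qquad\qquad
F_k(x_{A_k^i})+\zeta_k^{i}\quad\text{(GOPF)} .
\]
In the original coordinates a parent $u$ proposes from
$N((I-KH)\psi(u)+Ky_k,C)$, and these are the two algorithms of \cite{KS}.
Siblings share their noise in the OPF, and receive independent noises in the
GOPF. Neither transition law changes if the old ensemble is relabelled.

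Let $q^k(z,\cdot)$ be the law of the ensemble at time $k$ when it starts from
$z\in(\bbR^d)^N$. Let $\mu_k$ be its empirical measure and $(\CF_k)$ the
filtration of the algorithm. For both filters
$\bbE[\mu_k\mid\CF_{k-1}]=\Phi_k\mu_{k-1}$.

\subsection{Drift of the Ensemble}

Put $V_k=V(\mu_k)$ and $Z_k=N\mu_k(\uw)$, and let $R_k$ be the largest norm of
a particle at time $k$. Thus $Z_k\le N$ is a smoothed count of the particles
near the origin, and
\begin{equation}\label{e:rel}
V_k\le cR_k^2,\qquad \max(\log N,\delta R_k^2)\le V_k+\log Z_k .
\end{equation}

Let $\CJ$ index the noises actually used at step $k$. It is the set of distinct
ancestors for the OPF, and $\{1,\dots,N\}$ for the GOPF. The new positions are
$f_j+\zeta_k^j$, $j\in\CJ$, where $f_j$ is the value of $F_k$ at the
corresponding parent. Define
\[
P_k=\sum_{j\in\CJ}e^{-|f_j|^2/2}.
\]
This one quantity controls both the chance of reaching the origin and the size
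of the largest noises.

\begin{lemma}\label{l:noise}
Condition on $\CF_{k-1}$ and on the ancestors at step $k$.
\begin{enumerate}
\item[(i)] The number $B_k$ of $j\in\CJ$ with $|f_j+\zeta_k^j|\le1$ is a sum of
independent Bernoulli variables, and its mean is at least $P_k/c$.
\item[(ii)] For $\eta\in(0,1)$ there is $Y_k>0$, with mean $\eta^{-d/2}$, such
that
\[
(1-\eta)|\zeta_k^j|^2\le|f_j|^2+2\log(P_kY_k)\qquad\text{for all }j\in\CJ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry of the unit ball,
$\int_{|v|\le1}\varphi(v-f)\,dv
=e^{-|f|^2/2}\int_{|v|\le1}\cosh\langle f,v\rangle\,\varphi(v)\,dv$, which gives
(i). For (ii) take
$Y_k=P_k^{-1}\sum_{j\in\CJ}\exp(\frac{1-\eta}2|\zeta_k^j|^2-\frac12|f_j|^2)$.
\end{proof}

Call an adapted sequence $\omega_k\ge a_k$ \emph{moderate} if, for a constant
$c$,
\begin{equation}\label{e:mod}
\bbE[e^{t\omega_k}\mid\CF_{k-1}]\le e^{cta_k}\qquad\text{for }0\le t\le1/c .
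\end{equation}
Sums of two moderate sequences, and multiples by a constant $c$, are moderate.
If $Y\ge0$ is $\CF_k$-measurable and $\bbE[Y\mid\CF_{k-1}]\le c$, then
$a_k+\log_+Y$ is moderate, by Jensen's inequality.

\begin{lemma}\label{l:step}
There is a moderate sequence $\omega_k$ with the following properties.
\begin{enumerate}
\item[(i)] If $\log Z_{k-1}>\omega_k$, then $\log Z_k\ge\log Z_{k-1}-\omega_k$
and $V_k\le\theta V_{k-1}+\omega_k$.
\item[(ii)] If $\alpha<1/2$, then
$R_k\le\theta R_{k-1}+c(\log_+Z_k+\omega_k)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements survive an increase of $\omega_k$, so we treat them separately.
All moments are conditional on $\CF_{k-1}$.

(i) Put $s=\sum_nQ_k\uw(x_n)$ and $G=\sum_ng_k(x_n)\le N$. The mean of $Z_k$ is
\[
\bar Z=Ns/G\ge s\ge e^{-ca_k}Z_{k-1}.
\]
For the GOPF, $Z_k$ is a sum of independent $[0,1]$-valued variables, so its
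variance is at most $\bar Z$. For the OPF it is such a sum given the noises.
Its mean given the noises is $(N/G)\sum_ng_k(x_n)\uw(F_k(x_n)+\zeta_k^n)$,
which has variance at most $(N/G)^2s$. In both cases
${\rm Var}\,Z_k\le\bar Z+\bar Z^2/s\le2\bar Z^2/s$. By Chebyshev's inequality,
\[
Y=s\,\one\{Z_k<\bar Z/2\}+\frac{\mu_k(w)}{\Phi_k\mu_{k-1}(w)}
\]
has mean at most $9$. Take $\omega_k=ca_k+\log_+Y$ with $c$ large. If
$Z_k<\bar Z/2$, then $\log Z_{k-1}\le\omega_k$. So the hypothesis of (i) forces
$Z_k\ge\bar Z/2$. This gives the first conclusion, and also
$V_k\le V(\Phi_k\mu_{k-1})+\log2+\log_+Y$. Now apply Lemma \ref{l:V}.

(ii) A sum $B$ of independent Bernoulli variables satisfies
\[
\bbE(1+B)^{-1}=\int_0^1\bbE t^B\,dt\le\int_0^1e^{-(1-t)\bbE B}\,dt\le1/\bbE B .
\]
Since $Z_k\ge e^{-\Lambda}B_k$, Lemma \ref{l:noise}(i) shows that
$Y'=P_k/(1+Z_k)$ has mean at most $c$. As $\alpha<1/2$, we can fix $\eta$ with
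$\alpha(1+(1-\eta)^{-1/2})<1$. Lemma \ref{l:noise}(ii) gives
\[
|f_j+\zeta_k^j|\le\bigl(1+(1-\eta)^{-1/2}\bigr)|f_j|
+c\bigl(\log(1+Z_k)+\log_+Y'+\log_+Y_k\bigr)^{1/2},
\]
and $|f_j|\le\alpha R_{k-1}+b$.
\end{proof}

Thus $V$ contracts when many particles are near the origin, and $R$ contracts
when few are. Below the threshold these two cases combine.

\begin{lemma}\label{l:drift}
If $\alpha<1/2$, then for all $j\le k$,
\[
V_k\le c\,\theta^{k-j}V_j+c\sum_{i=j+1}^k\theta^{k-i}\omega_i .
\]
\end{lemma}

\begin{proof}
Put $\Omega=\omega_1+\dots+\omega_m$. It suffices to show that
$V_m\le c\theta^mV_0+c\Omega$ for every $m$. The lemma then follows by
iterating over blocks of a fixed length $m$ for which $c\theta^m\le1/2$.

Let $n\le m$ be the first time at which $\log Z_n>\Omega$, and put $n=m+1$ if
there is none. If $n\le m$, Lemma \ref{l:step}(i) applies successively at steps
$n+1,\dots,m$, so
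\begin{equation}\label{e:seeded}
V_m\le\theta^{m-n}V_n+\Omega .
\end{equation}
This settles the case $n=0$. If $n>0$, then $\delta R_0^2\le V_0+\Omega$ by
\eqref{e:rel}. Lemma \ref{l:step}(ii) gives
$R_k\le\theta^kR_0+c\Omega^{1/2}$ for $k<n$, and hence
\[
V_k\le cR_k^2\le c\theta^kV_0+c\Omega\qquad(k<n).
\]
This settles the case $n=m+1$. In the remaining case,
$\log_+Z_n\le\log N\le V_{n-1}+\Omega$ by \eqref{e:rel}. One more application
of Lemma \ref{l:step}(ii) extends the last display to $k=n$, and
\eqref{e:seeded} finishes the proof.
\end{proof}

\subsection{A Coupling of Two Ensembles}\label{ss:coupling}

Primes refer to a second copy of the filter driven by the same data, and
$(\CF_k)$ is now the joint filtration. Put
\[
U_k=V_k+V_k',\qquad D_k=N\|\mu_k-\mu_k'\|_w\le2Ne^{U_k}.
\]
If as many equal particles as possible are matched, then $D_k$ is the sum of
$w$ over the particles left unmatched. In particular $D_k=0$ or $D_k\ge2$.

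At step $k$, define the cost of pairing $x$ with $x'$ to be
\[
\mathfrak c(x,x')=|g_k(x)-g_k(x')|\bigl(M_kw(x)+M_kw(x')\bigr)
+\|M_k(x,\cdot)-M_k(x',\cdot)\|_w .
\]
By \eqref{e:two},
\begin{equation}\label{e:cost}
\mathfrak c(x,x')\le c\bigl(w(x)^{\theta_0}+w(x')^{\theta_0}\bigr)\one\{x\ne x'\}.
\end{equation}
Among the labellings of the ensembles at time $k-1$ that match as many equal
particles as possible, choose one that minimizes
$\CC_k=\sum_n\mathfrak c(x_n,x_n')$. Then $\CC_k\le cD_{k-1}$.

Draw the pairs $(A_k^i,A_k'^i)$ independently from a maximal coupling of $p$
and $p'$. Independently, for each $n$, draw $(v_n,v_n')$ from a maximal
coupling of $M_k(x_n,\cdot)$ and $M_k(x_n',\cdot)$. The $i$th new pair is
$(v_{A_k^i},v'_{A_k'^i})$. For the OPF one array $(v_n,v_n')_n$ serves all $i$.
For the GOPF an independent array is drawn for each $i$. If $D_{k-1}=0$, the
two ensembles are equal from time $k$ onwards.

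\begin{lemma}\label{l:couple}
Conditionally on $\CF_{k-1}$, for $|f|\le1$,
\[
\bbE D_k+{\rm Var}\bigl(N(\mu_k-\mu_k')(f)\bigr)\le e^{c(a_k+U_{k-1})}\CC_k,
\qquad {\rm Var}\,\mu_k(f)\le e^{c(a_k+U_{k-1})}/N .
\]
\end{lemma}

\begin{proof}
Drop the time indices, and let $E$ denote any factor $e^{c(a_k+U_{k-1})}$. We
have $Np_n=g(x_n)/\mu(g)\le E$, and likewise $Np_n'\le E$. Also
$|\mu(g)-\mu'(g)|\le\CC/N$, so
\[
N|p_n-p_n'|\le E\bigl(|g(x_n)-g(x_n')|+\CC/N\bigr).
\]
Distinguishing whether or not the two ancestors agree,
\[
\bbE D_k\le N\sum_np_n\|M(x_n,\cdot)-M(x_n',\cdot)\|_w
+N\sum_n|p_n-p_n'|\bigl(Mw(x_n)+Mw(x_n')\bigr)\le E\,\CC ,
\]
where we used $\mu Mw+\mu'Mw\le E$. The same expression bounds the expected
number of unequal new pairs.

For the GOPF the new pairs are independent, and the variance bounds follow. For
the OPF they are independent given the array, and we must add the variance of
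the conditional mean $N\sum_n(p_nf(v_n)-p_n'f(v_n'))$. This is at most
\[
\sum_n\bigl(2N^2(p_n-p_n')^2+8N^2p_n^2\,\bbP(v_n\ne v_n')\bigr)\le E\,\CC .
\]
For $\mu_k(f)$ alone the added term is at most $\sum_np_n^2\le E/N$.
\end{proof}

This lemma allows $D_k$ to grow geometrically. The next one shows that a large
discrepancy mostly cancels when the particles are paired again. What remains is
the discrepancy between two true filters.

\begin{lemma}\label{l:fine}
Fix $m\ge2$, $\Delta<\infty$ and $\eps>0$. There is $\Delta'$, independent of
$N$, such that whenever $U_0,a_1,\dots,a_m\le\Delta$ and $D_0\ge\Delta'$,
\[
\bbP\Bigl(\CC_m>cN\|\Phi_{0,m-1}\mu_0-\Phi_{0,m-1}\mu_0'\|_w+\eps D_0\Bigr)
\le\eps .
\]
The constant $c$ does not depend on $m$, $\Delta$ or $\eps$.
\end{lemma}

\begin{proof}
We write $O_\bbP$ for bounds in probability as $D_0\to\infty$ that are uniform
over $N$, over the admissible ensembles and data, and over non-random test
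functions $|f|\le1$.

\emph{Step A: fluctuations.} Since $D_0\le2Ne^\Delta$, both $N$ and
$Z_0,Z_0'\ge Ne^{-\Delta}$ tend to infinity. For $k\le m$, Lemma
\ref{l:step}(i) gives $U_k=O_\bbP(1)$, and then Lemma \ref{l:couple} gives
$D_k=O_\bbP(D_0)$. Put $\nu_k=\Phi_{0,k}\mu_0$ and $e_k=\mu_k-\nu_k$. We claim
that
\begin{equation}\label{e:fluct}
e_k(f),\ e_k'(f)=O_\bbP(N^{-1/2}),\qquad
(e_k-e_k')(f)=O_\bbP(D_0^{1/2}/N).
\end{equation}
This is trivial for $k=0$. For the inductive step use the identity
\[
e_k(f)=(\mu_k-\Phi_k\mu_{k-1})(f)
+\frac{e_{k-1}(Q_kf)-\nu_k(f)\,e_{k-1}(g_k)}{\mu_{k-1}(g_k)} .
\]
By Lemma \ref{l:couple}, the first term is $O_\bbP(N^{-1/2})$, and it differs
from its primed version by $O_\bbP(D_0^{1/2}/N)$. The second term is
$O_\bbP(N^{-1/2})$ by induction, and it differs from its primed version by
\[
O_\bbP(D_0^{1/2}/N)+O_\bbP(N^{-1/2})
\bigl(|\nu_k(f)-\nu_k'(f)|+|\mu_{k-1}(g_k)-\mu_{k-1}'(g_k)|\bigr).
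\]
The bracket is at most
$2\|\mu_0-\mu_0'\|_w/(\mu_0Q_{0,k}1)+D_{k-1}/N=O_\bbP(D_0/N)$. As $D_0=O(N)$,
this proves \eqref{e:fluct}.

\emph{Step B: a cheap pairing.} Let $\eta>0$. Choose a ball outside which
$cw^{\theta_0}\le\eta w$, with $c$ as in \eqref{e:cost}. On this ball
$(w,F_m,g_m)$ takes values in a fixed compact set, and $F\mapsto N(F,I)$ is
continuous for $\|\cdot\|_w$. We can therefore partition the ball into Borel
cells $O_j$, within each of which $w$ varies by a factor of at most $2$ and
every pair has cost at most $\eta$. The radius and the number of cells are
bounded in terms of $\eta$ and the constants of the model.

At time $m-1$, first match equal particles, then pair as many as possible
within each cell, and then pair the rest arbitrarily. Exactly
$N|(\mu_{m-1}-\mu_{m-1}')(O_j)|$ particles of $O_j$ reach the last stage. By
\eqref{e:cost} and \eqref{e:fluct},
\begin{align*}
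\CC_m&\le\eta D_{m-1}+cN\sum_j\bigl(\inf_{O_j}w\bigr)
|(\mu_{m-1}-\mu_{m-1}')(O_j)|\\
&\le\eta D_{m-1}+cN\|\nu_{m-1}-\nu_{m-1}'\|_w+O_\bbP(D_0^{1/2}).
\end{align*}
Since $D_{m-1}=O_\bbP(D_0)$, it remains to take $\eta$ small and then $D_0$
large.
\end{proof}

\section{Ergodicity for Optimal Particle Filters}\label{s:erg}

For ensembles $z,z'$ in the original coordinates, let $\varrho(z,z')$ be the
largest value of $|u-\ud_0|_C$ over their $2N$ particles $u$.

\begin{thm}\label{t:main}
Let Assumptions \ref{a:model} and \ref{a:data} hold, and consider the OPF or
the GOPF.
\begin{enumerate}
\item[(a)] If $\alpha<1/2$, there are constants $\beta>0$ and $c$, and a
$\bbP^\dagger$-almost surely finite random variable $A^\dagger$, such that for
all $N,k\ge1$ and all $z,z'$,
\[
\dtv\bigl(q^k(z,\cdot),q^k(z',\cdot)\bigr)\le
A^\dagger N e^{c\varrho(z,z')^2}e^{-\beta k}.
\]
\item[(b)] If $1/2\le\alpha<1$, let $\chi$ be given by \eqref{e:chi}. For each
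$\eps>0$ there is a constant $\beta_\eps>0$ such that,
$\bbP^\dagger$-almost surely, for all $N\ge1$ and all $z,z'$,
\[
\limsup_{k\to\infty}\dtv\bigl(q^k(z,\cdot),q^k(z',\cdot)\bigr)^{1/k}
\le\exp\bigl(-\beta_\eps N^{-\chi-\eps}\bigr).
\]
\end{enumerate}
\end{thm}

\begin{rmk}
In case (a) the upper limit in (b), which is the quantity estimated in
\cite{KS}, is at most $e^{-\beta}$ for every $N$. If $b=0$, multiplying
$\Sigma,\Gamma,\Sigma_*,\Gamma_*$ by a common factor changes neither
$\alpha,L$ nor the law of $\rho_0^\dagger$. The rates $\beta,\beta_\eps$ are
then also uniform in the small noise limit. We do not track their dependence
on $d$.
\end{rmk}

The two parts are proved in the next two subsections.

\subsection{Below the Threshold}

Run the coupling of Section \ref{ss:coupling}. By Lemma \ref{l:couple} we can
choose one moderate sequence $\omega_k$ which serves both copies in Lemma
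\ref{l:step} and also satisfies
\begin{equation}\label{e:D}
D_k\le e^{\omega_k+cU_{k-1}}\CC_k .
\end{equation}
If $\alpha<1/2$, put $\tau=\infty$. Otherwise let $\tau$ be the first $k\ge1$
with $\min(\log Z_{k-1},\log Z_{k-1}')\le\omega_k$. By Lemma \ref{l:drift} or
Lemma \ref{l:step}(i) respectively,
\begin{equation}\label{e:U}
U_k\le c\theta^{k-j}U_j+c\sum_{i=j+1}^k\theta^{k-i}\omega_i
\qquad(j\le k<\tau).
\end{equation}
Since $U_0\le c\varrho(z,z')^2$, the following proposition contains Theorem
\ref{t:main}(a).

\begin{prop}\label{p:coal}
For every $\alpha<1$ there are $\beta>0$ and an almost surely finite function
$A^\dagger$ of $(a_j)$ such that, for all $N,k\ge1$ and all $z,z'$,
\[
\dtv\bigl(q^k(z,\cdot),q^k(z',\cdot)\bigr)\le
A^\dagger Ne^{cU_0-\beta k}+\bbP(\tau\le k).
\]
\end{prop}

\begin{proof}
\emph{Step A: two bounds on one block.} Let $m\ge9$ and $D_0>0$. Put
\[
s=\sum_{i=1}^ma_i,\qquad\Omega=\sum_{i=1}^m\omega_i,\qquad
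\Omega'=\sum_{i=1}^m\theta^{m-i}\omega_i,\qquad
\CG=\bigl\{\CC_m\le e^{c(U_0+a_1+a_m)-\beta_0m}D_0\bigr\}.
\]
By Lemma \ref{l:fine} and Proposition \ref{p:stab}, applied over $m-1$ steps,
the constant in $\CG$ can be chosen independently of $m$ so that the following
holds. For fixed $m$ and $\Delta$,
\begin{equation}\label{e:G}
\bbP(\CG^c)\to0\ \text{ as }D_0\to\infty,\quad
\text{uniformly over }U_0\le\Delta\text{ and }s\le2\bar am .
\end{equation}
On $\{m<\tau\}$, the bounds \eqref{e:D}, \eqref{e:U} and $\CC_k\le cD_{k-1}$
give, for a constant $c_1$,
\[
\log\frac{D_m}{D_0}\le c_1U_0+c\Omega,\qquad\text{and on $\CG$,}\quad
\log\frac{D_m}{D_0}\le c_1U_0+c(a_1+\Omega')-\beta_0m .
\]
Define $W_k=D_ke^{(c_1+2)U_k}$ and $\Theta=\one\{m<\tau\}W_m/W_0$. For large
$m$, \eqref{e:U} gives $(c_1+2)U_m\le U_0+c\Omega'$ on $\{m<\tau\}$. Hence
\[
\Theta\le e^{c\Omega-U_0},\qquad
\Theta\one_\CG\le e^{c(a_1+\Omega')-\beta_0m}.
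\]
Write $\|\Theta\|_t=(\bbE\Theta^t)^{1/t}$, which is nondecreasing in $t>0$. By
\eqref{e:mod} and \eqref{e:slow} there are $t_0\in(0,1]$ and $c_2\ge1$,
independent of $m$, with
\begin{equation}\label{e:Theta}
\|\Theta\|_{2t_0}\le e^{c_2s-U_0},\qquad
\|\Theta\one_\CG\|_{t_0}\le e^{c_2(a_1+a_m)-\beta_0m}.
\end{equation}
Set $X=c_2(a_1+a_m)+1-\beta_0m$ if $s\le2\bar am$, and $X=c_2s$ otherwise. As
$m\to\infty$ we have $s/m\to\bar a$ in $L^1(\bbP^\dagger)$, so
$\bbE^\dagger X/m\to-\beta_0$. Fix a large $m$ with $\bbE^\dagger X<0$.

\emph{Step B: contraction.} We claim that there is $t\in(0,t_0]$ such that
$\|\Theta\|_t\le e^X$ for all $N$, all initial ensembles and all data. If
$s>2\bar am$, this follows from \eqref{e:Theta}. Assume $s\le2\bar am$ and put
$\Delta=(2c_2\bar a+\beta_0)m$. There are three cases.

First, if $U_0\ge\Delta$, then \eqref{e:Theta} gives
$\|\Theta\|_{t_0}\le e^{-\beta_0m}\le e^X$.

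Second, suppose $U_0<\Delta$ and $D_0\ge\Delta'$. By the Cauchy--Schwarz
inequality and \eqref{e:G}, we can fix $\Delta'$ so large that
\[
\bbE[\Theta^{t_0}\one_{\CG^c}]\le e^{t_0c_2s}\,\bbP(\CG^c)^{1/2}
\le(e^{t_0}-1)e^{-t_0\beta_0m}.
\]
Together with \eqref{e:Theta}, this gives $\|\Theta\|_{t_0}\le e^X$.

Third, suppose $U_0<\Delta$ and $D_0<\Delta'$. At most $\Delta'$ pairs are
unequal, and they lie in the ball $\{w\le\Delta'\}$. Since also $a_1\le\Delta$,
the ratios $p_n/p_n'$ are bounded above and below, and the probabilities
$\bbP(v_n=v_n')$ are bounded below. Combine this with the estimates in the
proof of Lemma \ref{l:couple}. A given pair of ancestors agrees, and so does a
given new pair of particles, with probability at least
$\max(\epsilon,1-\Delta''/N)$, where $\epsilon>0$ and $\Delta''$ do not depend
on $N$. The $N$th power of this number is bounded away from zero. For the GOPF
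the new pairs are independent. For the OPF the ancestor pairs are independent
of each other and of the array, in which at most $\Delta'$ entries can
disagree. In both cases $\bbP(D_1=0)\ge\epsilon_0$ for a constant
$\epsilon_0\in(0,1)$. On that event $\Theta=0$, so H\"older's inequality gives
\[
\|\Theta\|_t\le(1-\epsilon_0)^{1/t-1/t_0}e^{2c_2\bar am}.
\]
This is at most $e^{-\beta_0m}$ for small $t$, and the claim is proved.

\emph{Step C: iteration.} Let $X_i$ be the value of $X$ on the $i$th block of
length $m$. Each $W_k$ is zero or at least one. By the Markov property,
\[
\bbP(D_{nm}>0,\ nm<\tau)\le\bbE\bigl[W_{nm}^t\one\{nm<\tau\}\bigr]
\le W_0^te^{t(X_1+\dots+X_n)}.
\]
Here $W_0^t\le2Ne^{cU_0}$, and $(X_1+\dots+X_n)/n\to\bbE^\dagger X<0$ almost
surely. Take $n=\lfloor(k-1)/m\rfloor$ and $\beta=-t\,\bbE^\dagger X/(2m)$.
\end{proof}

\subsection{At and Above the Threshold}

Now let $\alpha\ge1/2$, and put $\ell=(1+\log N)^{1/2}$. By \eqref{e:basic},
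$\bbE[R_k\mid\CF_{k-1}]\le\alpha R_{k-1}+c\ell$. So there is a constant $c_3$
such that, whatever the data and the coupling,
\begin{equation}\label{e:R}
r_k=\frac{R_k+R_k'}{c_3\ell}\qquad\text{satisfies}\qquad
\bbE r_k\le\alpha^kr_0+\frac1{16}.
\end{equation}
The exponent $\chi$ is the cost of bringing a single particle to the origin.

\begin{lemma}\label{l:seed}
For each $\eps>0$ there are $m$ and $N_0$ with the following property. For any
data, any $N\ge N_0$ and any ensemble with $R_0\le c_3\ell$, there is
$k\le m$ such that, with probability at least $N^{-\chi-\eps}$, some particle
lies in the unit ball at time $k$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small and let $m\ge c_3^2/\eta^2$ be even. Follow the ancestral
line $X_k=F_k(X_{k-1})+\zeta_k$, $k\le m$, of the first particle at time $m$.
Write $\|\cdot\|$ for the $\ell^2$ norm over $1\le k\le m$. We claim that, with
probability tending to one as $N\to\infty$, uniformly in the data and the
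initial ensemble,
\begin{equation}\label{e:budget}
\max_{k\le m}Y_k\le N^\eta,\qquad
\tfrac12\|\zeta\|^2\le(1+\eta)\frac m\iota\log N ,
\end{equation}
where $Y_k$ is from Lemma \ref{l:noise}(ii). The first bound is Markov's
inequality. For the second, a union bound shows that $N$ standard Gaussian
vectors of a fixed dimension all have squared norm at most
$2(1+\eta)\log N$, with probability tending to one. For the GOPF apply this to
$(\zeta_k^n)_{n\le N}$. For the OPF, the pair $(\zeta_{k-1},\zeta_k)$ is one of
the $N$ vectors
\[
\bigl(\zeta_{k-1}^{A_{k-1}^n},\ \zeta_k^n\bigr),\qquad n\le N .
\]
Each of these is standard Gaussian in $\bbR^{2d}$, because ancestors are
independent of the noises of the same step. Summing over even $k$ proves the
claim.

The numbers $\phi_k=|F_k(X_{k-1})|$ satisfy $\phi_1\le R_0+b$ and
$\phi_{k+1}\le\alpha\phi_k+\alpha|\zeta_k|+b$. So for large $N$,
\[
(1-\alpha)\|\phi\|\le\alpha\|\zeta\|+R_0+b\sqrt m
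\le\alpha\|\zeta\|+2\eta\sqrt{m\log N}.
\]
Sum Lemma \ref{l:noise}(ii) along the line. On the event \eqref{e:budget},
\begin{align*}
\sum_{k=1}^m\log P_k
&\ge\frac{1-\eta}2\|\zeta\|^2-\frac12\|\phi\|^2-\eta m\log N\\
&\ge-\frac{2\alpha-1}{(1-\alpha)^2}\,\frac{\|\zeta\|^2}2-c\eta m\log N
\ \ge\ -(\chi+c\eta)\,m\log N .
\end{align*}
Hence some non-random $k\le m$ has
$\bbP(P_k\ge N^{-\chi-c\eta})\ge1/(2m)$. By Lemma \ref{l:noise}(i),
$\bbP(B_k\ge1)\ge\bbE(1-e^{-P_k/c})$. It remains to choose $\eta$ with
$c\eta<\eps$.
\end{proof}

Let $T=\lceil c\ell^4\rceil$, with $c$ so large that $\alpha^T\le1/4$ for all
$N$.

\begin{lemma}\label{l:epoch}
For each $\eps\in(0,1)$ there is $\epsilon_1\in(0,1)$ with the following
property. For every $N$ there is an event determined by $(a_j)$, of
$\bbP^\dagger$-probability at least $1/2$, on which
\[
\dtv\bigl(q^T(z,\cdot),q^T(z',\cdot)\bigr)\le1-\epsilon_1N^{-\chi-\eps}
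\qquad\text{whenever }r_0\le1 .
\]
\end{lemma}

\begin{proof}
With probability at least $N^{-N}$, all particles choose the parent of largest
weight. Gaussians $N(F,I)$ with bounded means dominate a common multiple of
$\pi$. So for fixed $N$ and $r_0\le1$, the one-step laws overlap by an amount
that is bounded below independently of the data. We may therefore assume that
$N$ is large.

\emph{Step A: one particle suffices.} Fix $a_*$ with
$\bbP^\dagger(a_0\le a_*)\ge3/4$ and suppose $a_0\le a_*$. Then
$a_j\le(1+j)^2a_*$. Let $\CT$ be the set of ensembles with
$V\le\frac14\log N$. We show that, for some $m_1$ and $\epsilon_2>0$
independent of $N$,
\begin{equation}\label{e:tight}
q^{m_1}(z,\CT)\ge\epsilon_2N^{-\chi-\eps}\qquad\text{if }R_0\le c_3\ell .
\end{equation}
Take $m$ from Lemma \ref{l:seed}. Outside an event of probability
$O(N^{-\chi-1})$, all noises in the first $m+1$ steps have norm at most
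$c\ell$, and then $V_{m+1}\le c_4\log N$ by \eqref{e:rel}. Choose $m_1$ with
$c_4\theta^{m_1-m-1}\le1/8$. By \eqref{e:mod}, choose an integer $J$ so large
that
\[
\bbP\bigl(\omega_{m+2}+\dots+\omega_{m_1}<\log J-\Lambda\mid\CF_{m+1}\bigr)
\ge1/2 .
\]
Suppose that $V_{m+1}\le c_4\log N$ and that $J$ particles lie in the unit ball
at time $m+1$, so that $\log Z_{m+1}\ge\log J-\Lambda$. With conditional
probability at least $1/2$, Lemma \ref{l:step}(i) then applies at each step up
to $m_1$. In that case
$V_{m_1}\le\frac18\log N+\log J\le\frac14\log N$.

A particle in the unit ball at time $k-1$ has selection probability at least
$e^{-ca_k}/N$. So for $k\le m+1$ it has at least $J$ offspring in the unit ball
with probability bounded below uniformly in $N\ge J$. With Lemma \ref{l:seed},
the probability of finding $J$ particles in the ball at time $m+1$ is at least
a constant multiple of $N^{-\chi-\eps}$. Since $\eps<1$, this proves
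\eqref{e:tight}.

\emph{Step B: coalescence.} Start the coupling at time $m_1$ from two ensembles
in $\CT$. Suppose that the time-shifted variable $A^\dagger$ of Proposition
\ref{p:coal} is at most $N$, and that $\max_{1\le k\le T}a_k\le(\log N)^{1/2}$.
These conditions have $\bbP^\dagger$-probability tending to one, because $a_0$
has a sixth moment. By \eqref{e:mod}, all $\omega_k$ with $m_1<k\le T$ are then
at most $(\log N)^{3/4}$, with $\bbP$-probability tending to one. On that
event, Lemma \ref{l:step}(i) and \eqref{e:rel} show by induction that both
copies satisfy
\[
V_k\le\tfrac14\log N+\frac{(\log N)^{3/4}}{1-\theta}\le\tfrac12\log N,
\qquad\log Z_k\ge\tfrac12\log N\qquad(m_1\le k\le T).
\]
So $\tau>T$. By Proposition \ref{p:coal}, the two laws at time $T$ are within
$N^ce^{-\beta(T-m_1)}+o(1)\le1/2$ of each other, uniformly over the starting
pair. Applying \eqref{e:tight} to $z$ and to $z'$, we find that
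$q^T(z,\cdot)$ and $q^T(z',\cdot)$ share a mass of at least
$\frac12\epsilon_2N^{-\chi-\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
Put $\fp=\epsilon_1N^{-\chi-\eps}$. Divide time into epochs of length $T$, and
call an epoch good if the shifted event of Lemma \ref{l:epoch} occurs. Almost
surely, good epochs have frequency at least $1/2$. Couple the $T$-step
transitions maximally, and consider the function
$\one\{z\ne z'\}(1+\fp r)$ of the two ensembles.

By \eqref{e:R}, the expectation of this function after one epoch, started from
$z\ne z'$, is at most
\[
\dtv\bigl(q^T(z,\cdot),q^T(z',\cdot)\bigr)+\fp r_0/4+\fp/16 .
\]
This never exceeds $(1+\fp/16)(1+\fp r_0)$. If $r_0>1$, it is at most
$1+\fp r_0/2\le(1-\fp/4)(1+\fp r_0)$. If $r_0\le1$ and the epoch is good, it is
at most $1-\fp/4$. Each good epoch thus contracts by $1-\fp/4$, and each other
epoch expands by at most $1+\fp/16$.

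Total variation is nonincreasing in $k$, so it decays at a rate of at least
$(\fp/8-\fp/32)/T$. Since $T=O(\ell^4)$ and $\eps$ is arbitrary, the result
follows.
\end{proof}

\section{Sharpness of the Threshold and the Exponents}\label{s:sharp}

\begin{thm}\label{t:sharp}
Consider the OPF or the GOPF, and let $1/2<\alpha<1$ and $0<\eps<\chi$. There
are a model on $\bbR^2$ that satisfies Assumption \ref{a:model} with $b=0$, a
number $s_0>0$ and an infinite set $\mathcal N$ of ensemble sizes with the
following properties. Let the data be generated with $\ud_0=0$,
$\Sigma_*=s^2\Sigma$ and $\Gamma_*=s^2\Gamma$.
\begin{enumerate}
\item[(a)] Let $0\le s\le s_0$, and let all particles of $z$ be at $(0,1)$.
Almost surely, for all $N\in\mathcal N$,
\[
\liminf_{k\to\infty}\dtv\bigl(q^k(z,\cdot),q^k(-z,\cdot)\bigr)^{1/k}
\ge\exp\bigl(-N^{-\chi+\eps}\bigr).
\]
\item[(b)] Let $s=1$, so that the noise is correctly specified. There are
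$\kappa>0$ and ensembles $z_N$ with $\varrho(z_N,-z_N)^2=O(\log N)$ such that,
for $k=\lfloor N^\kappa\rfloor$,
$\dtv(q^k(z_N,\cdot),q^k(-z_N,\cdot))\to1$ in $\bbP^\dagger$-probability as
$N\to\infty$ in $\mathcal N$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step A: the model.} Let $\eta>0$ be small in terms of $\alpha$ and
$\eps$. Put $\alpha_0=\alpha-\eta>1/2$, $\rho=1-\alpha_0>3\eta$ and
$L=2+8/\eta$. Define
\[
h(x)=L\,{\rm dist}\bigl(|x|,\{0,1!,2!,3!,\dots\}\bigr),\qquad
\psi(u_1,u_2)=(h(u_2),\alpha_0u_2),
\]
and take $H=(1\ \ 0)$, $\Sigma=I$ and $\Gamma=\gamma^2\le1$. Then
$S=1+\gamma^2$ and $C=I-KH={\rm diag}(\gamma^2/S,1)$. So \eqref{e:ass} holds
with $b=0$ once $\gamma$ is so small that
$\alpha_0^2+\gamma^2L^2\le\alpha^2$.

The second coordinates of the particles evolve on their own, and from now on we
consider only these. A parent $x$ has weight $g_k(x)=\exp(-(y_k-h(x))^2/(2S))$
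and proposes from $M(x,\cdot)=N(\alpha_0x,1)$. Since $h(x)\le L|x|$, the data
satisfy $|y_k|\le s\bar y_k$. Here $(\bar y_k)$ is a stationary ergodic
sequence with Gaussian tails whose law does not depend on $s$.

\emph{Step B: signs.} A proposal $v\sim M(x,\cdot)$ can be generated in two
stages. First draw $|v|$, whose law depends only on $|x|$. Then give $v$ the
sign of $x$ with probability $\frac12(1+\tanh(\alpha_0|xv|))$. As $g_k$ is
even, the moduli and the ancestors evolve without reference to the signs.

Let $X_0,\dots,X_k$ be the ancestral line of the first particle at time $k$.
Condition on all moduli and ancestors, and use ${\rm sgn}\,X_k$ as a test
function. If all particles of $z$ are positive, we obtain
\begin{equation}\label{e:tanh}
\dtv\bigl(q^k(z,\cdot),q^k(-z,\cdot)\bigr)\ge\bbE\,{\rm sgn}X_k
=\bbE\prod_{j=1}^k\tanh(\alpha_0|X_{j-1}X_j|).
\end{equation}
The product is nonnegative, so we may restrict the expectation to any event.

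\emph{Step C: the trap.} Let $r=i!$ with $i$ large, and write
$\se(t)=\exp(t^2r^2/2)$. Define
\[
I_0=\{||x|-r|\le1\},\qquad I_1=\{||x|-r|\le\eta r\},\qquad
I_2=\{\eta r\le|x|\le3r\}.
\]
For $x\in I_1$, elementary Gaussian bounds give
\begin{equation}\label{e:gauss}
M(x,I_0)\ge\frac1{3\se(\rho+\eta)},\qquad
M(x,I_1)\le\frac1{\se(\rho-2\eta)},\qquad
M(x,I_2^c)\le\frac1{\se(\alpha_0-2\eta)} .
\end{equation}
Put $n_0=\lceil\se(\rho+3\eta)\rceil$, $N=n_0^\iota\le e^{r^2}$ and
$n_1=N/\se(\rho-3\eta)$. These values of $N$, for large $i$, form $\mathcal N$.
Call an ensemble \emph{trapped} if all its particles lie in $I_2$, at least
$N/n_0$ lie in $I_0$, and at most $n_1$ lie in $I_1$. Call step $k$
\emph{quiet} if $|y_k|\le\eta r$.

Consider a quiet step from a trapped ensemble. We have
$g_k\ge e^{-\eta^2r^2}$ on $I_0$. On $I_2\setminus I_1$ we have
$h\ge L\eta r/2$, and hence $g_k\le e^{-4r^2}$. So all parents lie in $I_1$,
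except with probability at most $N^2e^{-(4-\eta^2)r^2}\le e^{-r^2}$.

Let $G_0$ and $G_1$ count the new particles in $I_0$ and in $I_1$ whose parent
is in $I_1$. By \eqref{e:gauss},
\[
\min(\bbE G_0,\,n_1)\ge\tfrac16e^{4\eta^2r^2}N/n_0,\qquad\bbE G_1=o(n_1).
\]
For the GOPF both counts are binomial. For the OPF they are binomial given the
noises. Their conditional means are sums of independent nonnegative terms, each
at most
\[
N\max_np_n\le n_0e^{\eta^2r^2}=e^{\eta^2r^2}N/n_0 .
\]
Apply Chernoff's bounds, for the OPF first to the conditional means and then to
the binomials. They give $G_0\ge N/n_0$ and $G_1\le n_1$, except with
probability at most $\exp(-e^{\eta^2r^2})$.

When all parents lie in $I_1$, the number of noises used is $N$ for the GOPF
and at most $n_1$ for the OPF. Both numbers are
$\exp((\rho^2+O(\eta))r^2/2)$. Take a union bound with the last estimate in
\eqref{e:gauss}, and note that $\alpha_0^2-\rho^2=2\alpha_0-1$. We conclude
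that all parents lie in $I_1$, and that the new ensemble is trapped, with
probability at least $1-\fp$, where
\[
\fp=\exp\bigl(-(2\alpha_0-1-c_*\eta)r^2/2\bigr)
\]
for a numerical constant $c_*$. Since $\log N\sim\iota(\rho+3\eta)^2r^2/2$, for
small $\eta$ we have
\begin{equation}\label{e:p}
e^{-r^2/2}\le\fp\le N^{-\chi+\eps/2}.
\end{equation}

We also need a crude bound that is valid at every step. From any ensemble in
$[-3r,3r]$, prescribe that the first $N/n_0$ offspring descend from particle
$1$ and land in $I_0$, and that the others descend from particle $2$ and land
in $[2r,3r]$. The result is trapped. This event has probability at least
$\exp(-c'N(r^2+y_k^2))$, where $c'$ depends only on $L$.

\emph{Step D: conclusion.} For (a), treat the first step as not quiet. Restrict
\eqref{e:tanh} to the event that the ensemble is trapped at times $1,\dots,k$
and that all parents at quiet steps lie in $I_1$. If $j<k$ and steps $j$ and
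$j+1$ are quiet, then $X_{j-1},X_j\in I_1$. The $j$th factor is then at least
$1-2e^{-2\alpha_0(1-\eta)^2r^2}\ge1-\fp$. Every other factor is at least $1/2$.
After increasing $c'$, Step C and the ergodic theorem give
\[
\liminf_{k\to\infty}\frac1k\log\dtv\bigl(q^k(z,\cdot),q^k(-z,\cdot)\bigr)
\ge2\log(1-\fp)-c'N\,\bbE^\dagger\bigl[(r^2+\bar y_0^2)
\one\{s_0\bar y_0>\eta r\}\bigr]
\]
for $s\le s_0\le1$. Since $N\le e^{r^2}$ and $\bar y_0$ has Gaussian tails, we
can choose $s_0$ so that the subtracted term is at most $e^{-r^2}$ for large
$r$. By \eqref{e:p}, the right side is at least $-5\fp\ge-N^{-\chi+\eps}$.

For (b), let $z_N$ be a trapped ensemble with positive second coordinates and
zero first coordinates. For some $\kappa>0$, both $\fp$ and
$\bbP^\dagger(\bar y_0>\eta r)$ are at most $N^{-2\kappa}$. So all steps up to
$k=\lfloor N^\kappa\rfloor$ are quiet, with probability tending to one. In that
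case \eqref{e:tanh} is at least $(1-\fp)^{2k}\tanh(\alpha_0\eta^2r^2)$, which
tends to one.
\end{proof}

\begin{rmk}
The minorization constants in \cite{KS} favour the GOPF, and the comparison of
the actual rates is raised there as a question. The GOPF is not always the
faster of the two. Take the model of Theorem \ref{t:sharp}(a) for the GOPF,
with $\eps$ small, and apply Theorem \ref{t:main}(b) to the OPF. With the same
data and the same large $N\in\mathcal N$, the rate of the OPF exceeds that of
the GOPF by a positive power of $N$.
\end{rmk}

\begin{rmk}
Theorem \ref{t:sharp}(a) shows that $\chi$ is the exact worst-case exponent
under Assumptions \ref{a:model} and \ref{a:data}. Part (b) shows that Theorem
\ref{t:main}(a) fails for every $\alpha>1/2$, even when the noise is correctly
specified. We have not identified the worst-case exponent within that smaller
class. At $\alpha=1/2$ we obtain the rate $N^{-o(1)}$, and we do not know
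whether it is bounded away from zero.
\end{rmk}

\end{document}
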